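# Head Start: A Short Proof of Routing Weight Collapse in Mixtures of LoRAs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-LoRAs layer combines several low-rank adapters (LoRAs) with weights produced by a softmax router. Qiu et al. (2026) proved that, under Gaussian initialization, these weights concentrate on very few LoRAs once the logits are large in scale. Their proof goes through seven lemmata. Recent anti-concentration inequalities offer a second route, through the expected maximum of a Gaussian vector. In this work, we prove the theorem in a few lines from just the formula for the Gaussian density and the inequality $e^x\ge1+x$. The idea is to compare the chance that one fixed LoRA has the largest logit in three contests: a fair one, one with a handicap, and one with a head start. The proof takes no derivative and invokes no tail estimate or maximal inequality. It gives the full theorem with a smaller constant.

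## 1 Introduction

Mixture-of-LoRAs models attach $n$ adapters to a frozen layer and let a router weight them for each input. Qiu et al. (2026) identified *routing weight collapse*, in which nearly all of the weight goes to a single adapter. Their main theorem quantifies this effect at initialization and motivates their method ReMix.

The work in that theorem lies in showing that the two largest of $n$ independent Gaussians are rarely close. The original proof estimates an integral of their joint density. One can instead bound the probability of a near tie by an expected maximum (Block et al., 2024; Ota, 2026; Shen, 2027), and then estimate that maximum separately.

We take a shorter path. By symmetry, a fixed LoRA wins with probability **exactly $1/n$**. With a head start, it wins with probability **at most $1$**. One scalar inequality turns these two trivial facts into a lower bound on its chance of winning under a handicap, which is all that the theorem needs. Our contributions are the following.

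- **A short proof at full strength:** We prove the collapse theorem for every $n\ge2$ and every confidence level, without relying on any cited result.
- **A sharper bound:** The leading constant drops from $\frac32\sqrt{\pi/\ln3}$ to $\frac32\sqrt2$.
- **A short proof for top-$k$ selection:** We also prove the second theorem of Qiu et al. (2026) by one pairwise comparison.

## 2 Problem: Routing Weight Collapse

In this section, we fix notation (Section 2.1) and state the theorem to be proved (Section 2.2).

### 2.1 Preliminaries: Softmax Routers

Only one layer is involved, so we drop the layer index. Let $n\ge2$ be the number of LoRAs and $\boldsymbol P\in\mathbb R^{n\times D}$ the router matrix. As in the original proof, the input $\boldsymbol x\in\mathbb R^D$ is fixed. A random input independent of $\boldsymbol P$ is handled by conditioning. The routing weights and their *effective support size* are

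$$
\boldsymbol\pi:=\operatorname{softmax}(\boldsymbol P\boldsymbol x),\qquad
\operatorname{ESS}(\boldsymbol\pi):=\frac{\|\boldsymbol\pi\|_1^2}{\|\boldsymbol\pi\|_2^2}=\frac1{\sum_{i=1}^n\pi_i^2}.
$$

A plain $\pi$ without a subscript is the circle constant.

### 2.2 Theoretical Statement

**Theorem 1** (routing weight collapse; Qiu et al., 2026)**.** *Let the entries of $\boldsymbol P$ be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and put*

$$
C_n:=\frac32\sqrt{\frac{\pi}{\ln3}\ln n}+\frac1{\sqrt{2\pi}\,2^{\,n-\log_2n-1}}.
$$

*For each $0<\delta<1$, the following holds with probability at least $1-\delta$:*

$$
\operatorname{ESS}(\boldsymbol\pi)\le\left(1+\frac1{\exp\big(\delta\sigma\|\boldsymbol x\|_2/C_n-\ln(n-1)\big)}\right)^{2}.
$$

Appendix A.1 contains the complete proof.

## 3 Method: Comparing Contests

In this section, we explain the argument and state the stronger bound that it gives (Section 3.1). We then treat top-$k$ selection (Section 3.2).

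### 3.1 Routing Weights: Handicap and Head Start

Standardize the logits, and let $w(u)$ be the probability that the first logit is the largest after $u$ is subtracted from it. A positive $u$ is a handicap, and a negative $u$ is a head start. For $t\ge0$, some LoRA leads all others by more than $t$ with probability exactly $n\,w(t)$.

Shifting a Gaussian multiplies its density by an exponential. A handicap and a head start give exponents of opposite slopes, so their linear terms cancel in a suitable weighted sum. With $a:=\sqrt{2\ln n}$, this gives

$$
(a+t)\underbrace{w(0)}_{=\,1/n}\;\le\;a\,e^{at+t^2/2}\,w(t)+\frac tn\underbrace{w(-a)}_{\le\,1}.
$$

Cancelling $t/n$ leaves a lower bound on $w(t)$, and with it the following result.

**Theorem 2** (collapse at every margin)**.** *In the setting of Theorem 1, for each $t\ge0$, with probability at least $\exp(-t\sqrt{2\ln n}-t^2/2)$,*

$$
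\operatorname{ESS}(\boldsymbol\pi)\le\big(1+(n-1)e^{-t\sigma\|\boldsymbol x\|_2}\big)^2.
$$

We prove Theorem 2 in Appendix A.1, and Theorem 1 follows by taking $t=\delta/C_n$. As an illustration, let $n=8$, $\sigma=1$ and $\|\boldsymbol x\|_2=32$. The right-hand side equals $2$ at $t\approx0.0884$. The probability guaranteed for $\operatorname{ESS}(\boldsymbol\pi)\le2$ is then about $83\%$, against about $67\%$ from the formula displayed in Theorem 1.

### 3.2 Top-$k$ Selection: One Pair at a Time

ReMix samples $k$ LoRAs during finetuning and keeps the $k$ most probable ones during inference. The next theorem connects the two rules.

**Theorem 3** (optimality of top-$k$ selection; Qiu et al., 2026)**.** *Let $\mathcal I$ be the set of $k$ indices drawn successively without replacement from a softmax distribution $\boldsymbol q$ on $\{1,\dots,n\}$. If a set $\mathcal I^*$ satisfies $\mathbb P[\mathcal I=\mathcal I^*]>\frac12$, then $\mathcal I^*$ consists of the indices of the $k$ largest entries of $\boldsymbol q$.*

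The proof, in Appendix A.2, only asks which of two LoRAs is drawn first. It replaces the swapping lemma and the chain of subsets in the original argument.

## 4 Comparison with Existing Proofs

In this section, we compare the available routes to Theorem 1. Let $Z_1,\dots,Z_n$ be independent standard Gaussians with density $\varphi$, and let $\Delta$ be the gap between the two largest. Every route ends with the elementary passage from $\Delta$ to the effective support size, which we keep from Qiu et al. (2026). The routes differ in how they control $\Delta$.

**Through order statistics.** Qiu et al. (2026) show that $\mathbb P[\Delta\le t]\le C_nt$. Their seven lemmata comprise two estimates of Gaussian increments, a quantile estimate based on two Mills-ratio inequalities, a Gamma integral, two further integral estimates, and a numerical bound with separate checks for $3\le n\le8$. We need none of these.

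**Through the expected maximum.** The closest recent result is Theorem 2.1 of Shen (2027). For independent coordinates it gives

$$
\mathbb P[\Delta\le t]\le t\,\mathbb E\max_i|Z_i|\le t\sqrt{2\ln(2n)},
$$

which already implies Theorem 1. So does an inequality of Block et al. (2024), restated and reproved by Ota (2026, Eq. (5)), which gives $\mathbb P[\Delta\le t]\le t\,\mathbb E\max_iZ_i$. For fixed $n$ and small $t$, this last bound is sharper than ours.

These results cover dependent Gaussians, so the fair comparison is with their independent case. The shortest version of this route that we know first splits $\{\Delta>u\}$ according to the winner, as Shen does and as we do. It then takes four more steps:

1. Differentiate in $u$ under the expectation, and later integrate back over $[0,t]$.
2. Rewrite each resulting density as a truncated moment, $\varphi(y)=\mathbb E[Z_i\mathbf 1_{[Z_i>y]}]$.
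3. Use disjointness again to bound the sum of these moments by an expected maximum.
4. Prove the maximal inequality, using Jensen's inequality and the Gaussian moment generating function.

**Through a head start.** We replace these four steps with one substitution and the expectation of one scalar inequality. Our head-start term does the job of the exponential moment in step 4. The saving is that a computation about as long as step 4 alone now yields the gap bound itself.

## 5 Related Work

Gaps between Gaussian extremes have been studied from several directions. Boucheron & Thomas (2012) control spacings of order statistics through hazard rates. Abernethy et al. (2014) bound the Hessian trace of a Gaussian-smoothed maximum by the expected maximum, summing over disjoint winner events. Belloni et al. (2024) prove anti-concentration for the difference of two Gaussian maxima, and Shen (2027) adapts their argument to gaps between order statistics.

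The ideas in our proof also have precedents. Shifting the winner to create a margin is the idea of Ta-Shma's (2015) proof of the isolation lemma. Behind Lemma 1 below is the known fact that a Gaussian event of probability $e^{-a^2/2}$ keeps probability at least $e^{-(a+t)^2/2}$ after a shift of length $t$. This fact is usually derived from Hölder's inequality, as in the probability preservation bound of Mironov (2017), and its sharp form is the Gaussian shift inequality (Kuelbs & Li, 1998). Our scalar inequality is the weighted arithmetic–geometric mean inequality that underlies Hölder's. Our contribution is to apply this shift estimate, in a directly verifiable form, to the event that one LoRA wins, where it proves the whole collapse theorem. The pairwise probability used for Theorem 3 is a classical property of the Plackett–Luce model (Luce, 1959; Plackett, 1975).

## 6 Conclusion

We have proved routing weight collapse, with a smaller constant, by comparing one LoRA's chances of winning under three shifts of its logit. The only property of the Gaussian density that the comparison uses is how it changes under a shift.

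## A Theoretical Proofs

### A.1 Proofs of Theorems 1 and 2

One lemma suffices. Let $Z_1,\dots,Z_n$ be independent with density $\varphi(z):=e^{-z^2/2}/\sqrt{2\pi}$. Put $a:=\sqrt{2\ln n}$, so that $e^{-a^2/2}=1/n$ and $a\ge\sqrt{\ln4}>1$.

**Lemma 1** (a clear winner)**.** *For each $t\ge0$, with probability at least $e^{-at-t^2/2}$, some $Z_i$ exceeds all the others by more than $t$.*

*Proof.* Let $Y:=\max_{j\ge2}Z_j$ and $w(u):=\mathbb P[Z_1-u>Y]$ for $u\in\mathbb R$. Ties have probability zero, and at most one index can lead by more than $t$. By symmetry, $w(0)=1/n$ and the probability in the lemma equals $n\,w(t)$.

The variable $Z_1-u$ is independent of $Y$ and has density $\varphi(z+u)=e^{-uz-u^2/2}\varphi(z)$. Hence

$$
\mathbb E\big[e^{-uZ_1}\mathbf 1_{[Z_1>Y]}\big]=e^{u^2/2}\,w(u).\tag{1}
$$

Applying $e^x\ge1+x$ to both exponentials below shows that

$$
a+t\le a\,e^{t(a-Z_1)}+t\,e^{a(Z_1-a)}.\tag{2}
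$$

Multiply (2) by $\mathbf 1_{[Z_1>Y]}$ and take expectations, using (1) at $u=t$ and $u=-a$:

$$
\frac{a+t}n\le a\,e^{at+t^2/2}\,w(t)+t\,e^{-a^2/2}\,w(-a)\le a\,e^{at+t^2/2}\,w(t)+\frac tn.
$$

Therefore $n\,w(t)\ge e^{-at-t^2/2}$. ∎

*Proof of Theorem 2.* Let $s:=\sigma\|\boldsymbol x\|_2$. The logits $\boldsymbol P\boldsymbol x$ have the law of $(sZ_1,\dots,sZ_n)$, so we may take them to be this vector. On the event of Lemma 1, with winner $i$,

$$
\operatorname{ESS}(\boldsymbol\pi)\le\frac1{\pi_i^2}=\Big(1+\sum_{j\ne i}e^{-s(Z_i-Z_j)}\Big)^2\le\big(1+(n-1)e^{-st}\big)^2.\qquad∎
$$

*Proof of Theorem 1.* Take $t:=\delta/C_n$ in Theorem 2, so that the two bounds on $\operatorname{ESS}(\boldsymbol\pi)$ coincide. Since $\pi/\ln3>2$, we have $C_n\ge\frac32a$, and in particular $t<1<a$. The failure probability is thus at most

$$
1-e^{-at-t^2/2}\le at+\frac{t^2}2\le\frac32at\le\delta.\qquad∎
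$$

This last step uses only $C_n\ge\frac32a$. Theorem 1 therefore remains true with $\frac32\sqrt{2\ln n}$ in place of $C_n$.

### A.2 Proof of Theorem 3

*Proof.* All entries of $\boldsymbol q$ are positive, so we can continue sampling until every index has been drawn. Fix $i\in\mathcal I^*$ and $j\notin\mathcal I^*$. After any sequence of draws containing neither index, the probabilities of drawing $i$ next and of drawing $j$ next are in the ratio $q_i:q_j$. Summing over these sequences shows that $i$ precedes $j$ with probability $q_i/(q_i+q_j)$. The event $\mathcal I=\mathcal I^*$ forces $i$ to precede $j$, so

$$
\frac{q_i}{q_i+q_j}\ge\mathbb P[\mathcal I=\mathcal I^*]>\frac12.
$$

Hence $q_i>q_j$ for every $i\in\mathcal I^*$ and every $j\notin\mathcal I^*$. ∎
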